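# On the Memory Cost of Fast Perceptron Learning, with and without Quantum Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The online perceptron stores one vector and makes $O(1/\gamma^2)$ updates on data of margin $\gamma$. Cutting-plane perceptrons, including the quantum ones of Sun et al. (2025), depend only logarithmically on the margin, but store about $D$ vectors in dimension $D$. We prove two theorems showing that this memory is necessary.

First, suppose that examples are drawn uniformly from a fixed training set and that $\ln(1/\gamma)\ge D^8$. Every classical learner with $D^{2-\delta}\ln(1/\gamma)$ bits of memory then needs $2^{\Omega(D^{\delta/3})}$ samples to reach error $0.49$, although $O(D)$ samples suffice with $O(D^2\ln(1/\gamma))$ bits. This is an analogue, for halfspaces over the reals, of Raz's exponential lower bound for parity learning.

Second, suppose that the learner has quantum memory and may request misclassified examples in superposition. For $e^{-D^{o(1)}}\le\gamma\le 1/D$, every such learner with $D^{2-\delta}$ qubits needs $\gamma^{-2+o(1)}$ queries in the worst case. Below quadratic memory, quantum computation therefore cannot improve the exponent of the classical perceptron.

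## 1 Introduction

Perceptron learning asks for a hyperplane that separates a labelled training set. Two families of algorithms solve it. The online perceptron keeps a single weight vector, and its number of updates is polynomial in $1/\gamma$ (Novikoff 1962). Cutting-plane methods keep a description of a convex body, and their number of updates is logarithmic in $1/\gamma$ (Bertsimas and Vempala 2004).

Both families have quantum versions. The online quantum perceptron (OQP) of Kapoor et al. (2016) belongs to the first. Sun et al. (2025) proposed two members of the second: a hybrid random-walk algorithm (HCP-RW) and a quantum-walk algorithm (QCP-QW). All three follow one framework, *weak online learning*, in which a uniform sampler or a quantum search routine supplies the examples.

### 1.1 Motivation and Contributions

Sun et al. (2025) observe a trade-off between margin dependence, dimension dependence and quantum resources, and leave fundamental limitations aside. Their QCP-QW algorithm suggests a way around the trade-off. It represents the entire convex body by a quantum state that occupies no more qubits than one vector. However, it keeps about $D$ copies of this state, as well as its past cuts. Can any learner combine the memory of the perceptron with the margin dependence of cutting planes?

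We give two negative answers, one for each source of examples.

Our first contribution concerns the uniform sampler. Theorem 5 shows that, at sufficiently small margins, a classical learner with $D^{2-\delta}$ words of $\ln(1/\gamma)$ bits needs **exponentially many independent samples**. The learner may be randomised, may use unlimited computation, and may output any classifier. To our knowledge, no published memory–sample lower bound for learning halfspaces or for linear regression is superpolynomial in the dimension and the bit precision.

Our second contribution concerns quantum learners. Theorem 9 shows that, with $D^2/\mathrm{polylog}(1/\gamma)$ qubits, **nearly $1/\gamma^2$ counterexample queries** are needed, even when they are made in superposition. In particular, no variant of QCP-QW that fits in $D^{1-\delta}$ vector-sized registers can improve the perceptron's exponent in this model.

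### 1.2 Outline

Section 2 defines the models and reviews earlier bounds. Section 3 treats the uniform sampler, and Section 4 treats quantum learners. These two sections are independent and set their own parameters. Section 5 compares the results and states their limitations, and Section 6 concludes. The two main technical lemmas are proved in the appendices.

## 2 Background and Preliminaries

### 2.1 Weak Online Learning with Bounded Memory

A training set consists of unit vectors $x_1,\dots,x_N\in\mathbb R^D$ with labels $y_i\in\{\pm1\}$. It has margin at least $\gamma$ if some unit vector $w$ satisfies $y_iw^Tx_i\ge\gamma$ for all $i$. Its version space is $\mathcal{VS}=\{w: y_iw^Tx_i>0\text{ for all }i\}$.

**Uniform sampler.** An $S$-bit learner has $2^S$ states. At each step it receives an independent uniform example from the training set and changes state by an arbitrary measurable rule, which may be randomised and may depend on time. Its *error* is the probability that it mislabels a fresh uniform example, using only that example and its final state.

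**Coherent counterexample oracle.** An $S$-qubit learner has a query register, whose basis states $|w\rangle$ encode vectors in $\mathbb R^D$, an answer register and a workspace. These contain $S$ qubits in total, and arbitrary channels act on them between queries. Query $t$ applies

$$\sum_w|w\rangle\langle w|\otimes \mathsf E(\xi_t(w)).$$

Here $\xi_t(w)$ is a training example misclassified by $w$, or $\bot$ if $w\in\mathcal{VS}$. The map $\mathsf E$ is any fixed measurable assignment of unitaries to answers, such as addition of a rounded description. The output is obtained by measuring the query register.

The learner must succeed for every valid sequence $\xi_1,\xi_2,\dots$. The update bounds of OQP, HCP-RW and QCP-QW have this property, since they use only the fact that the returned example is misclassified.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|M\|_{1\to1}=\max_u\sum_v|M_{vu}|$. A signed measure $\mu$ has total variation $\|\mu\|$ and Fourier transform $\hat\mu(W)=\int e^{i\langle W,Z\rangle}d\mu(Z)$.

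### 2.2 Known Memory Lower Bounds

Raz (2019) proved that parity learning requires quadratic memory or exponentially many samples. Liu et al. (2023) extended this to hybrid memory, and Vidick (2026) to fully quantum memory.

Over the reals, the published bounds for independent samples are much smaller. Sharan et al. (2019) proved that Gaussian regression to accuracy $\varepsilon$ with subquadratic memory needs $\Omega(D\log\log(1/\varepsilon))$ samples. OpenAI (2026) improved this to $\Omega(D\log(1/\varepsilon))$. Sharan et al. also conjectured a far larger cost for ill-conditioned data. Dagan et al. (2019) showed that finding an exact separator in one pass needs quadratic memory.

Memory–query trade-offs for convex optimisation were obtained by Marsden et al. (2022), Chen and Peng (2023) and Menart et al. (2026), among others. The closest work to Section 4 is Blanchard (2024), on feasibility to accuracy $\gamma$ with a time-dependent separation oracle. With $D^{1+\delta}$ bits, his exponent of $1/\gamma$ is about $2(1-\delta)/(1+\delta)$ for deterministic algorithms and $2(1-4\delta)$ for randomised ones. Yu and Blanchard (2026) study the high-accuracy regime. These oracle trade-offs concern classical algorithms.

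## 3 Memory Needed with a Uniform Sampler

### 3.1 Construction of the Hard Distribution

In this section and Appendix A, $D$ exceeds an absolute constant, $p$ is an integer, and

$$\ln(1/\gamma)\ge D^8,\qquad 1\le p\le10^{-5}D,\qquad 1\le S\le 10^{-6}D^2\ln(1/\gamma)/p^3. \tag{1}$$

Set $m=\lfloor D/(2p)\rfloor$, $n=\lfloor m/200\rfloor$, $k=2n-2$, $a=2k$ and $\epsilon=\gamma^{1/(p+1)}$. Then

$$144\le a\le m/50,\qquad \epsilon\le e^{-D^7},\qquad S\le m(n-1)\ln(1/\epsilon)/100. \tag{2}$$

**We write $x\lesssim y$ for $x\le e^{O(D^5)}y$**, with an absolute implied constant.

Let $A_1,\dots,A_p$ be independent and uniform in the Frobenius unit ball of $\mathbb R^{m\times D}$. Put

$$\Sigma_j=\sum_{i=1}^j\epsilon^{2(i-1)}A_i^TA_i.$$

The examples will be samples from $\mathcal N(0,\Sigma_p)$, with the label encoded in a tiny shift.

Fix an $S$-bit algorithm that reads vectors in $\mathbb R^D$. For a time interval $I$, let $V_I(\Sigma)$ be its column-stochastic transition matrix over $I$ on independent $\mathcal N(0,\Sigma)$ samples. The proof has three levels.

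- **High level.** Each matrix $A_j$ doubles the time for which the smaller scales remain hidden.
- **Middle level.** For $2^j$ steps, the algorithm behaves as if it saw only $k$ random combinations of the rows below scale $j$. The simulation uses signed weights (Lemma 2).
- **Low level.** Two consecutive intervals use $2k$ combinations. Bounded memory and the mask $A_{j+1}$ reduce this number to $k$ again (Lemmas 3 and 4).

The simulation is rebuilt from the true transition matrix at every scale. This prevents its weights from squaring at each doubling.

### 3.2 Replacing a Covariance by a Random Sketch

We first construct a signed measure that annihilates low-rank frequencies. Childs (2026) uses other measures with this property as witnesses for quantum query lower bounds.

**Lemma 1.** *There are signed measures $\nu^+,\nu^-$ on $\mathbb R^{2n\times2n}$, of total variation $e^{O(D^4)}$ and supported on $\|H\|_{\rm op}\le1+D^{-2}$, with the following properties.*

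1. *The measure $\nu=\nu^+-\nu^-$ satisfies $\hat\nu(W)=0$ whenever $\operatorname{rank}W<n$.*
2. *The measure $\nu^-$ is supported on matrices of rank at most $2n-2$.*
3. *For $|I|\le2^D$, $\Sigma\succeq0$ and $C\in\mathbb R^{2n\times D}$,*

$$\Big\|V_I(\Sigma+C^TC)-\int V_I(\Sigma+C^TH^THC)\,d\nu^+(H)\Big\|_{1\to1}\le3e^{-D^7/2}.$$

*Proof.* Identify $\mathbb R^{2n}$ with $\mathbb C^n$. For an increasing list $\sigma$ of $n$ nonnegative numbers, let $\mu_\sigma$ be the law of $H=O\operatorname{diag}(\sqrt\sigma)\,U$. Here $O\in\mathrm O(2n)$ and $U\in\mathrm U(n)$ are independent and Haar distributed. Write $\mathrm{Van}(\sigma)=\prod_{i<j}(\sigma_j-\sigma_i)$.

Suppose that $\operatorname{rank}W<n$. The row space of $W$ lies in a complex hyperplane. After averaging over $O$, the quantity $e^{i\langle W,H\rangle}$ depends only on the compression of $U^*\operatorname{diag}(\sigma)U$ to that hyperplane. This compression has a unitarily invariant law. By Baryshnikov (2001), its ordered eigenvalues $y$ have density

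$$(n-1)!\,\frac{\mathrm{Van}(y)}{\mathrm{Van}(\sigma)}\,\mathbf 1\{y\text{ interlaces }\sigma\}.$$

Take nodes $0=\sigma_0<\dots<\sigma_n$, and let $\sigma_{-i}$ omit node $i$. If a generic $y$ interlaces some $\sigma_{-i}$, it leaves exactly one gap $(\sigma_{b-1},\sigma_b)$ empty. It then interlaces exactly $\sigma_{-(b-1)}$ and $\sigma_{-b}$. These two terms cancel in an alternating sum, so

$$\sum_{i=0}^n(-1)^i\,\mathrm{Van}(\sigma_{-i})\,\hat\mu_{\sigma_{-i}}(W)=0. \tag{3}$$

Let $\zeta=e^{-D^3}$ and $J=D^4$. For $1\le s\le J$, use the nodes $\sigma^s_0=0$ and $\sigma^s_i=1+is\zeta$ for $i\ge1$. With $c_s=(-1)^{s+1}\binom Js$, define

$$\nu^+=\sum_sc_s\,\mu_{\sigma^s_{-0}},\qquad \nu^-=\sum_sc_s\sum_{i=1}^n(-1)^{i+1}\frac{\mathrm{Van}(\sigma^s_{-i})}{\mathrm{Van}(\sigma^s_{-0})}\,\mu_{\sigma^s_{-i}}.$$

Each ratio is at most $(2/\zeta)^n$, which bounds the total variations. Property 1 follows from (3). Property 2 holds because every list used in $\nu^-$ contains $0$.

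For property 3, fix $U$, let $\Gamma=U^*\operatorname{diag}(1,\dots,n)U$, and put $v(t)=V_I(\Sigma+C^T(\mathbb 1+t\Gamma)C)$. This is an integral of a fixed stochastic-matrix-valued function against $2n|I|$ scalar Gaussian densities. Their variances have the form $1+z$ with $|z|\le n|t|$.

For complex $|z|\le1/2$, such a density has $L^1$ norm $(|1+z|/\operatorname{Re}(1+z))^{1/2}\le e^{2|z|}$. Hence $v$ is analytic, with $\|v\|_{1\to1}\le e$, on $|t|\le t_0=1/(4n^22^D)$. Cauchy's estimate bounds its $J$-th finite difference:

$$\Big\|v(0)-\sum_sc_sv(s\zeta)\Big\|_{1\to1}\le e\,(2J\zeta/t_0)^J\le e\,\zeta^{J/2}.$$

Averaging over $U$ finishes the proof. ∎

For $0\le j<p$, define

$$\delta_j=\sup\ \mathbb E_{A_1,\dots,A_j}\Big\|\int V_I(\Sigma_j+G^TG+C^TH^THC)\,d\nu(H)\Big\|_{1\to1}. \tag{4}$$

The supremum is over $|I|\le2^j$, matrices $C\in\mathbb R^{2n\times D}$, and matrices $G$ with $D$ columns, subject to $\|C\|,\|G\|\le4\epsilon^j$.

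**Lemma 2.** *Let $j<p$, $|I|\le2^j$ and $k\le q\le2D$. Let $U$ be uniform in the operator-norm unit ball of $\mathbb R^{k\times q}$. There is a matrix-valued function $h_I$ on $\mathbb R^{k\times D}$, depending on $A_1,\dots,A_j$, with $\|h_I\|_{1\to1}\lesssim1$, such that every $G\in\mathbb R^{q\times D}$ with $\|G\|\le2\epsilon^j$ satisfies*

$$\mathbb E_{A_1,\dots,A_j}\big\|V_I(\Sigma_j+G^TG)-\mathbb E_U\,h_I(UG)\big\|_{1\to1}\lesssim\delta_j+e^{-D^7/2}.$$

*Proof.* Pad $G$ with zero rows to obtain $\tilde G$ with $M=q+k+1$ rows. Multiply it by a Haar matrix $O\in\mathrm O(M)$, and append one more zero row if $M$ is odd. The Gram matrix is unchanged.

While more than $k$ rows remain, let $C$ be the first $2n$ of them. Replace $C$ by $HC$ and integrate against $\nu^-$. By Lemma 1(3) and (4), this changes $V_I$ by at most $\delta_j+3e^{-D^7/2}$ in expected norm. By Lemma 1(2), $H^TH=\bar H^T\bar H$ for some $\bar H$ with $2n-2$ rows. Using $\bar HC$ therefore removes two rows.

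There are at most $2D$ steps. The norm of the matrix at most doubles in total, so (4) applies at every step. The accumulated total variation is $\lesssim1$. We obtain, with the claimed error,

$$V_I(\Sigma_j+G^TG)\approx\mathbb E_O\int V_I\big(\Sigma_j+(KO\tilde G)^T(KO\tilde G)\big)\,d\mu(K),$$

where $\mu$ is a fixed signed measure on $\mathbb R^{k\times M}$ with $\|\mu\|\lesssim1$.

Write $K=(KK^T)^{1/2}K_0$, where $K_0$ has orthonormal rows. The first $q$ columns of $K_0O$ are distributed as a $k\times q$ corner $U$ of a Haar orthogonal matrix. Such a corner has density proportional to $\det(\mathbb 1-UU^T)^{(M-q-k-1)/2}$ on $\|U\|_{\rm op}\le1$ (Eaton 1989, Chapter 7). Here the exponent is zero. We may thus take $h_I(Y)=\int V_I(\Sigma_j+Y^TKK^TY)\,d\mu(K)$. ∎

### 3.3 Main Theorem and Proof

The memory bound enters only through the next lemma. Let $\mathbb B$ be the Frobenius unit ball of $\mathbb R^{m\times a}$.

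**Lemma 3.** *Let $h:\mathbb B\times\mathbb R^{a\times a}\to\mathbb R^{2^S\times2^S}$ be Borel, with $\|h\|_{1\to1}\le1$. Let $\omega$ be a signed measure on $\{\Delta\in\mathbb R^{a\times a}:\|\Delta\|\le\epsilon\}$, with $\|\omega\|\le1$ and $\hat\omega(W)=0$ whenever $\operatorname{rank}W<n$. Then*

$$\int_{\mathbb B}\Big\|\int_{\mathbb B}\int h(X,X^TB+\Delta)\,d\omega(\Delta)\,dX\Big\|_{1\to1}dB\lesssim\epsilon^{1/3}.$$

*Proof.* See Appendix A. ∎

Informally, the initial state can know only a few column combinations of $B$ accurately. The final state can retain only a few column combinations of $X$. Together they detect $\Delta$ only through low-rank frequencies.

**Lemma 4.** *For all $j<p$, we have $\delta_j\le e^{-D^7/4}$.*

*Proof.* A single sample depends on $H$ only through $H^T\xi$, where $\xi$ is an independent Gaussian vector. For fixed $\xi$, the image of $\nu$ under this map has Fourier transform $w\mapsto\hat\nu(\xi w^T)=0$. Thus $\delta_0=0$.

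Now take $I,C,G$ admissible for $\delta_{j+1}$. We may assume that $G$ is $D\times D$. Stack the rows

$$G_H=\big(\epsilon^jA_{j+1};\ HC;\ G\big),\qquad\text{so that }\|G_H\|\le2\epsilon^j.$$

Split $I$ into two intervals of length at most $2^j$. Then $V_I$ is the product of their transition matrices. Apply Lemma 2 to each factor and multiply. Up to expected error $\lesssim\delta_j+e^{-D^7/2}$, this gives

$$V_I(\Sigma_j+G_H^TG_H)\approx\mathbb E_U\,h(UG_H).$$

Here $\|h\|_{1\to1}\lesssim1$, the function $h$ depends only on $A_1,\dots,A_j$, and $U$ stacks two independent sketches. In particular, $U$ has $a$ rows and density $\lesssim1$.

Write $U=(\sqrt aX^T,Z,Z')$ according to the three blocks of $G_H$. Then $X\in\mathbb B$ and $\|Z\|_{\rm op}\le\sqrt2$. Choose $E\in\mathbb R^{a\times D}$ with orthonormal rows whose span contains the rows of $C$. Decompose $A_{j+1}=BE+A^\perp$ with $A^\perp E^T=0$. Then

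$$UG_H=\epsilon^j\sqrt a\,\big((X^TB+\Delta)E+X^TA^\perp\big)+Z'G,\qquad \Delta=\frac{ZHCE^T}{\epsilon^j\sqrt a}.$$

By (2), $\|\Delta\|\le\epsilon$. The image $\omega$ of $\nu$ under $H\mapsto\Delta$ annihilates frequencies of rank below $n$, since matrix multiplication cannot increase rank.

Fix $A_1,\dots,A_j,A^\perp,Z,Z'$, and absorb the density of $U$ into $h$. Bound the density of $A_{j+1}$ by $e^{O(D^5)}$ on $\{\|B\|\le1,\ \|A^\perp\|\le1\}$. After normalising $h$ and $\omega$, Lemma 3 applies. Integrating over the fixed variables yields

$$\delta_{j+1}\lesssim\delta_j+e^{-D^7/2}+\epsilon^{1/3}.$$

There are fewer than $D$ steps, so $\delta_j\le e^{O(D^6)}e^{-D^7/3}$. ∎

**Theorem 5.** *Under (1), for every $S$-bit learner that draws fewer than $2^{p-1}$ uniform samples, there is a training set of margin at least $\gamma$ on which its error is at least $0.49$.*

*In particular, for fixed $\delta\in(0,1]$ and $\ln(1/\gamma)\ge D^8$, learning with $D^{2-\delta}\ln(1/\gamma)$ bits requires $2^{\Omega(D^{\delta/3})}$ samples.*

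*Proof.* We first show that an $S$-bit algorithm reading at most $2^{p-1}$ samples cannot distinguish

$$\mathcal N(0,\Sigma_p)\quad\text{from}\quad\mathcal N(0,\Sigma_p+\epsilon^{2p}e_1e_1^T), \tag{5}$$

except with advantage $o(1)$, when its acceptance probability is averaged over $A_1,\dots,A_p$.

Apply Lemmas 2 and 4 with $j=p-1$ and $G_b=(\epsilon^{p-1}A_p;\ b\,\epsilon^pe_1^T)$, for $b\in\{0,1\}$. Write $U=(U_0,z)$, where $z$ is the last column, and let $U_0^+$ be the pseudoinverse. Then

$$UG_b=\epsilon^{p-1}U_0\big(A_p+b\,\epsilon\,U_0^+ze_1^T\big).$$

Shifting $A_p$ by a matrix of norm $s$ changes its law by at most $mDs$ in total variation. Also $\|U_0^+\|\le\sum_i1/d_i$, where $d_i$ is the distance from row $i$ of $U_0$ to the span of the others. This span has codimension at least $2$, and $U$ has density $\lesssim1$, so $\mathbb E\|U_0^+\|\lesssim1$. The advantage is therefore $\lesssim e^{-D^7/4}+\epsilon$, which proves the claim.

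Next, let $N=4^pD$. Draw independent $z_i\sim\mathcal N(0,\Sigma_p)$ and uniform signs $y_i$. Let $x_i$ be the normalisation of

$$z_i+y_i(\epsilon^p/D)\,e_1.$$

The common kernel of the $A_j$ is a uniformly random subspace of dimension at least $D/2$. With probability $1-o(1)$, the projection of $e_1$ onto it has norm at least $1/2$. Since $\operatorname{tr}\Sigma_p\le2$, all $\|z_i\|\le D-1$ with probability $1-o(1)$. On these events, the normalised projection separates the data with margin at least $\epsilon^p/(2D^2)\ge\gamma$.

Finally, turn the learner into a test for (5). On reading $z$, the test draws a sign $y$, forms $x$ as above, and passes $(x,y)$ to the learner. On the last sample, it withholds $y$ and accepts if the learner predicts it.

Under the first distribution, this reproduces uniform sampling from the random training set, except for an index collision, which has probability at most $1/D$. Under the second, the laws of the last example given the two labels are within total variation distance $1/D$. The test then accepts with probability at most $1/2+1/D$.

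Hence the learner's average error is at least $1/2-o(1)$. Some training set with the required margin gives error at least $0.49$. For the last statement, take $p=\lfloor10^{-5}D^{\delta/3}\rfloor$. ∎

**Remark 6.** The memory threshold is nearly tight. By the VC bound, $O(D)$ examples stored to accuracy $\gamma/10$ suffice for error $0.1$, and they occupy $O(D^2\ln(D/\gamma))$ bits. Theorem 5 shows that any polynomial in $D$ samples requires $\Omega(D^2\ln(1/\gamma)/\log^3D)$ bits.

The theorem also covers learners with classical memory that use Grover's search to obtain a uniformly random misclassified example. Simulate each call with $D$ uniform samples, and halt with the current hyperplane if none is misclassified. A hyperplane of error above $0.1$ causes a halt with probability at most $0.9^D$. Reaching $\mathcal{VS}$ with probability $2/3$ therefore also takes $2^{\Omega(D^{\delta/3})}$ calls.

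## 4 Memory Needed by Quantum Learners

### 4.1 Construction of the Hard Oracle

We follow the architecture of Blanchard (2024): several hidden matrices are probed by random sketches, which are refreshed at different rates. The analysis must change, because quantum queries leave no transcript and quantum memory cannot be copied.

Fix $\eta\in(0,1)$ and let $D$ be large in terms of $\eta$. Assume

$$\gamma\le1/D,\qquad L=\lceil\ln(1/\gamma)\rceil,\qquad1\le S\le D^2/L^{30/\eta}. \tag{6}$$

Set $F=\lceil L^{10/\eta}\rceil$, $l=\lfloor D/(4FL)\rfloor$, $m=2Fl$ and $\lambda=10^5L\sqrt F$. Then $l\ge D/L^{12/\eta}$, so

$$l\ge L^3,\qquad S\le l^2/L^6,\qquad D/(4L)\le m\le D/(2L).$$

Let $p$ be the largest integer with $\lambda^{1-p}\ge224\gamma\sqrt D$. We have $1\le p\le L$. Define

$$\theta_j=\lambda^{j-p}/4,\qquad l_1=L^2,\quad l_j=l\ \ (j\ge2),\qquad\tau_1=1,\quad\tau_{j+1}=\lfloor m/(2l_j)\rfloor\tau_j.$$

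The horizon is $T=\tau_{p+1}=\lfloor m/(2L^2)\rfloor F^{p-1}$. We have $F\ge\lambda^{2-0.6\eta}$ and $\lambda^{p-1}\le(224\gamma\sqrt D)^{-1}<\lambda^p$. It follows that

$$\gamma^{-2+\eta}\le\gamma^{-2+0.6\eta}L^{-O(1/\eta)}\le T\le\gamma^{-2}. \tag{7}$$

Let $A_1,\dots,A_p\in\mathbb R^{m\times D}$ have independent $\mathcal N(0,1/m)$ entries. Divide $\{1,\dots,T\}$ into *$j$-periods* of length $\tau_j$. For each $j$-period, draw a fresh $G_j\in\mathbb R^{l_j\times m}$ with independent $\mathcal N(0,1/l_j)$ entries.

For each row $u$ of $G_jA_j$, two examples are *active* during that period. Both have label $+1$, and they are the normalisations of

$$\pm u+\frac{\theta_j}{4\sqrt{l_j}}\,e_1. \tag{8}$$

The training set consists of all examples that are ever active. The *true oracle* returns the first active misclassified example if there is one, and otherwise gives the first valid answer. The *ideal oracle* agrees with it in the first case and returns $\bot$ in the second.

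We use the following standard bounds (Davidson and Szarek 2001). For a standard Gaussian $r\times s$ matrix with $r\ge s$, each of the events $\sigma_{\max}>\sqrt r+\sqrt s+t$ and $\sigma_{\min}<\sqrt r-\sqrt s-t$ has probability at most $e^{-t^2/2}$.

### 4.2 Main Theorem and Proof

The next lemma says that a small quantum memory can produce approximate null vectors of a random matrix only by concentrating near a low-dimensional subspace.

**Lemma 7.** *Let $B\in\mathbb R^{n\times D}$ be standard Gaussian, with $n\le D$. Let $1\le k\le n/4$, $\vartheta>0$ and $r=161\vartheta\sqrt D/n$. Let $M_w\succeq0$ be finitely many operators on $S$ qubits, indexed by $w\in\mathbb R^D$ and independent of $B$, with $\sum_wM_w\preceq\mathbb 1$. Suppose that*

$$\sum_{w:\,\operatorname{dist}(w,\mathcal L)\le r}M_w\preceq\beta\,\mathbb 1$$

*for every subspace $\mathcal L$ of dimension at most $2k$. Then*

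$$\mathbb E_B\Big\|\sum_{w:\,\|Bw\|\le\vartheta}M_w\Big\|_{\rm op}\le4\cdot2^{S/(2k)}(\beta+e^{-n}).$$

*Proof.* See Appendix B. ∎

**Lemma 8.** *Run the learner with the ideal oracle, and measure the query register just before query $t\le T$. The outcome classifies all active examples correctly with probability $e^{-\Omega(L^2)}$, over the construction and the measurement.*

*Proof.* By (8), such an outcome has $w_1>0$. Rescale it so that $w_1=1$. Then $\|G_jA_jw\|\le\theta_j/4$ for all current sketches, so one of the following holds:

- (a) $\|G_1A_1w\|\le\theta_1/4$ and $\|A_1w\|>\theta_1$;
- (b) $\|A_pw\|\le1/4$;
- (c) for some $j<p$, we have $\|A_jw\|\le\theta_j$ and

$$\|G_{j+1}A_{j+1}w\|\le\theta_{j+1}/4,\qquad\|A_{j+1}w\|>\theta_{j+1}. \tag{9}$$

The current $G_1$ is independent of $(A_1,w)$, so (a) has probability $e^{-\Omega(l_1)}$.

The sketches of $A_p$ have at most $m/2$ rows over the whole run. Choose $Q$ with $m/2$ orthonormal rows orthogonal to all of them. Given the sketches, $QA_p$ is Gaussian and independent of $w$. Since $\|w\|\ge1$, (b) has probability $e^{-\Omega(m)}$.

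For (c), consider the $(j+1)$-period containing $t$. The sketches of $A_j$ in this period have at most $m/2$ rows. Choose $Q$ as before for these rows, and put $B=\sqrt m\,QA_j$. Condition on all the randomness of the construction except $B$ and the current $G=G_{j+1}$. At a cost of $e^{-D/2}$, assume $\|A_{j+1}\|_{\rm op}\le3\sqrt{D/m}$.

The state $\rho_B$ at the start of the period does not depend on $G$. The ideal oracles within the period do not depend on $B$. Thus $w$ is obtained by applying to $\rho_B$ a measurement $(M^G_w)$ that does not depend on $B$. Define

$$M_w=\mathbb E_G\big[M_w^G\,\mathbf 1\{(9)\text{ holds}\}\big].$$

We apply Lemma 7 with $n=m/2$, $k=\lfloor l/32\rfloor$ and $\vartheta=\sqrt m\,\theta_j$. Fix $\mathcal L$ of dimension at most $2k$. Except with probability $2e^{-l/32}$,

$$\|G\|_{\rm op}\le3\sqrt{2F},\qquad\|Gz'\|\ge\|z'\|/2\quad\text{for all }z'\in A_{j+1}\mathcal L.$$

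If $\operatorname{dist}(w,\mathcal L)\le r$, then $z=A_{j+1}w$ is within $966(D/m)\theta_j\le3864L\theta_j$ of $A_{j+1}\mathcal L$. Consequently,

$$\|z\|\le2\|Gz\|+(1+6\sqrt{2F})\,3864L\theta_j\le2\|Gz\|+\theta_{j+1}/2,$$

which excludes (9). The hypothesis of Lemma 7 therefore holds with $\beta=2e^{-l/32}$. As $S\le l^2/L^6$, case (c) has probability $e^{-\Omega(l)}$ for each $j$. A union bound completes the proof. ∎

**Theorem 9.** *Under (6), for every $S$-qubit learner making fewer than $\gamma^{-2+\eta}$ coherent queries, there are a training set of margin at least $\gamma$ and a valid counterexample oracle on which it outputs a vector in $\mathcal{VS}$ with probability at most $\gamma$.*

*In particular, for fixed $\delta>0$ and $e^{-D^{o(1)}}\le\gamma\le1/D$, learning with $D^{2-\delta}$ qubits requires $\gamma^{-2+o(1)}$ queries.*

*Proof.* With probability $1-o(1)$, three events hold:

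- all $\|A_j\|_{\rm op}\le3\sqrt{D/m}$;
- every row of every $G_j$ has norm at most $2\sqrt{m/l_j}$;
- the projection of $e_1$ onto $\bigcap_j\ker A_j$ has norm at least $1/2$.

The vectors (8) then have norm at most $7\sqrt{D/l_j}$. The normalised projection has margin at least $\theta_1/(56\sqrt D)\ge\gamma$.

For a fixed construction, let $\varepsilon_t$ be the probability of the event in Lemma 8. The true and ideal oracles differ only on vectors that classify all active examples correctly. Purify the learner and replace the oracles one at a time, as in Bennett et al. (1997). The final states differ in norm by at most $2\sum_t\sqrt{\varepsilon_t}$.

By (7), the output is measured at some time $t\le T$. In the ideal run, it lies in $\mathcal{VS}$ with probability at most $\varepsilon_t$. Jensen's inequality now bounds the average true success probability by $3Te^{-\Omega(L^2)}=o(\gamma)$. Some construction with the required margin has success probability at most $\gamma$. ∎

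## 5 Discussion

### 5.1 Comparison of Memory and Query Complexities

Table 1 places the two theorems beside the known bounds.

**Table 1.** Memory against the number of calls to the example source.

| Example source | Memory | Calls | Reference |
|---|---|---|---|
| Uniform sampler | $O(D^2\ln(D/\gamma))$ bits | $O(D)$ suffice | Stored sample |
| Uniform sampler | $D^{2-\delta}\ln(1/\gamma)$ bits | $2^{\Omega(D^{\delta/3})}$ needed | **Theorem 5** |
| Counterexamples | $O(D\ln(D/\gamma))$ bits | $O(\gamma^{-2})$ suffice | Perceptron, OQP |
| Counterexamples | $D^2\,\mathrm{polylog}(D/\gamma)$ bits | $O(D\ln(D/\gamma))$ suffice | Cutting planes |
| Separation oracle | $D^{1+\delta}$ bits, randomised | $D^{-2\delta}\gamma^{-2(1-4\delta)+o(1)}$ needed | Blanchard (2024) |
| Coherent counterexamples | $D^{2-\delta}$ qubits | $\gamma^{-2+o(1)}$ needed | **Theorem 9** |

In the range of Theorem 9, the optimal exponent of $1/\gamma$ stays at $2$ from nearly linear memory up to $D^{2-\delta}$. At nearly quadratic memory, the dependence becomes logarithmic. The two families compared by Sun et al. (2025) lie on opposite sides of this transition.

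### 5.2 Limitations

Theorem 5 assumes classical memory and a margin that takes polynomially many bits to write down. We have not optimised the exponent $8$. The theorem confirms, for classification, the qualitative prediction of Sharan et al. (2019). It does not give their conjectured polynomial dependence on the condition number.

Theorem 9, like Blanchard's theorem, lets the choice of counterexample depend on time.

Neither theorem applies if the learner can reload an example from its index. In that model the training set itself serves as read-only memory.

## 6 Conclusion and Outlook

We have shown that the nearly quadratic memory of cutting-plane perceptrons is necessary in two models of weak online learning. Without it, independent sampling can become exponentially expensive, and coherent counterexample queries cannot improve the perceptron's exponent.

The natural next step is to combine the two results. A diamond-norm version of Lemma 3 would extend Theorem 5 to quantum memory, since no other step of its proof uses classical memory. It is also open whether Theorem 5 has a superpolynomial counterpart at quasi-polynomially small margins.

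## Appendix A: Proof of Lemma 3

We adapt to real matrices the density-restoring decomposition of Göös et al. (2016) and the treatment of conditioning by Chattopadhyay et al. (2021).

For $W\in\mathbb R^{a\times a}$, put $\kappa(W)=\det(\mathbb 1+WW^T)^{1/2}$. Note that $\kappa(W)=\kappa(W^T)\ge\|W\|$. For $s\ge m/10$, the normalising integral of the matrix $t$-distribution (Gupta and Nagar 2000) gives

$$\int\kappa(W)^{-s}dW=\pi^{a^2/2}\prod_{i=0}^{a-1}\frac{\Gamma((s-a-i)/2)}{\Gamma((s-i)/2)}\lesssim1. \tag{10}$$

A positive measure $\mu$ on $\mathbb B$ is *spread* if, for all $B_0$ and $W$,

$$\mu\{B:\|(B-B_0)W\|\le1\}\le2\cdot7^{ma}\,\|\mu\|\,\kappa(W)^{-0.9m}.$$

For any positive $\mu$, define $\mathcal E_\mu(W)=(\mu\otimes\mu)\{\|(B-B')W\|\le1\}$.

**Lemma 10.** *Let $\mu$ be a positive measure on $\mathbb B$ with density at most $1$. It splits into a remainder of mass at most $2^{-S}\epsilon$ and its restrictions to finitely many disjoint sets, called pieces. For each piece there are $B_0$ and $R\in\mathbb R^{a\times a}$, with $RR^T\succeq\mathbb 1$, such that:*

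1. *the image of the piece under $B\mapsto(B-B_0)R$ is a spread measure on $\mathbb B$;*
2. *some orthogonal projection $\Pi$ of corank at most $(n-1)/2$ satisfies $\|\Pi R\|_{\rm op}\le\epsilon^{-1/3}$.*

*Proof.* While the remaining measure $\mu'$ has mass above $2^{-S}\epsilon$, choose $B_0$ and $R$, with $RR^T\succeq\mathbb 1$, that maximise

$$|\det R|^{0.9m}\,\mu'\{\|(B-B_0)R\|\le1\}$$

within a factor of $2$. Remove the part of $\mu'$ in this ellipsoid as a piece.

The supremum is at least $\|\mu'\|$. The ellipsoid has volume $\operatorname{vol}(\mathbb B)|\det R|^{-m}\le|\det R|^{-m}/2$. Hence $|\det R|^{m/10}\le2^S/\epsilon$. This bounds the mass of each piece from below, so the process ends. By (2), it also shows that at most $(n-1)/2$ singular values of $R$ exceed $\epsilon^{-1/3}$, which proves property 2.

For property 1, let $R_1=(\mathbb 1+WW^T)^{1/2}$. Any set $\{B\in\mathbb B:\|(B-B_1)W\|\le1\}$ is covered by $7^{ma}$ sets of the form $\{\|(B-B_2)R_1\|\le1\}$. In the original coordinates, these are admissible ellipsoids with matrix $RR_1$. By near-maximality, each has at most $2\kappa(W)^{-0.9m}$ times the mass of the piece. ∎

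The next lemma is a form of the double large sieve (Bombieri and Iwaniec 1986).

**Lemma 11.** *For a signed measure $\alpha$ and a positive measure $\beta$ on $\mathbb B$,*

$$\int_{2\mathbb B}|\hat\alpha(BW^T)|^2dB\lesssim\mathcal E_{|\alpha|}(W), \tag{11}$$

$$\int|\hat\alpha(BW^T)|\,d\beta(B)\lesssim\big(\kappa(W)^m\,\mathcal E_{|\alpha|}(W)\,\mathcal E_\beta(W^T)\big)^{1/2}. \tag{12}$$

*Proof.* The nonnegative function $\chi(B)=2\prod_{i,j}\operatorname{sinc}^2(B_{ij}/(2ma))$ is at least $1$ on $2\mathbb B$. Its Fourier transform is $\lesssim1$ in modulus and is supported in $\mathbb B$. Expanding $\int\chi(B)|\hat\alpha(BW^T)|^2dB$ gives (11).

For (12), write the left side as $\int\hat\alpha(BW^T)\,d\beta'$, where $\beta'$ is a complex measure with $|\beta'|=\beta$. Let $\Xi$ be uniform on

$$\{\Xi:\|\Xi\|^2+\|\Xi W^T\|^2\le1/4\},$$

a set whose inverse volume is $\lesssim\kappa(W)^m$. On $\mathbb B$, we have $\phi(X)=\mathbb E\cos\langle X,\Xi W^T\rangle\ge1/2$. Putting $\alpha'=\alpha/\phi$ gives $\hat\alpha(BW^T)=\mathbb E\,\hat\alpha'((B+\Xi)W^T)$.

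The convolution of $\beta'$ with the law of $\Xi$ is supported in $2\mathbb B$. Its density has squared $L^2$ norm $\lesssim\kappa(W)^m\mathcal E_\beta(W^T)$. Now apply Cauchy–Schwarz, and then (11) to $\alpha'$. ∎

A spread measure retains some spread after conditioning on a typical projection.

**Lemma 12.** *Let $\beta$ be a spread probability measure on $\mathbb B$. There are nonnegative functions $d,\psi$ on $\mathbb B$, with $\int d^2\lesssim1$ and $\int\psi\lesssim1$, such that the following hold for every $X\in\mathbb B$.*

1. *If $d(X)<\infty$, the law of $X^TB$ under $\beta$ has density at most $d(X)$.*
2. *For every $\Omega\subset\mathbb R^{a\times a}$ of finite positive volume, the measure $\beta_\Omega=\beta|_{\{X^TB\in\Omega\}}/\operatorname{vol}\Omega$ satisfies*

$$\int\kappa(W)^{m/10}\,\mathcal E_{\beta_\Omega}(W)^{1/2}\,dW\le\psi(X).$$

*Proof.* For $0\le\mu\le\beta$, put $d_\mu(X)=\int|\hat\mu(XW)|\,dW$. By Fourier inversion, this bounds the density of $X^TB$ under $\mu$. Since $\beta$ is spread,

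$$\mathcal E_\mu(W)\lesssim\|\mu\|\min\{\|\mu\|,\kappa(W)^{-0.9m}\}\le\|\mu\|^{3/2}\kappa(W)^{-0.45m}.$$

Minkowski's inequality, (11) and (10) give $\int_{\mathbb B}d_\mu^2\lesssim\|\mu\|^{3/2}$. Take $d=d_\beta$.

For each cube $q$ of the unit grid in $\mathbb R^{m\times a}$, let $\mu_{W,q}=\beta|_{\{BW\in q\}}$. Its mass is $\lesssim\kappa(W)^{-0.9m}$, by the spread condition applied to $W/\sqrt{ma}$. Points within distance $1$ lie in equal or adjacent cubes, so

$$\mathcal E_{\beta_\Omega}(W)\le3^{ma}\sum_q\beta_\Omega\{BW\in q\}^2\le3^{ma}\sum_qd_{\mu_{W,q}}(X)^2=:\Psi(X,W).$$

Moreover, $\int\Psi(X,W)\,dX\lesssim\sum_q\|\mu_{W,q}\|^{3/2}\lesssim\kappa(W)^{-0.45m}$. Set $\psi(X)=\int\kappa(W)^{m/10}\Psi(X,W)^{1/2}dW$. By Cauchy–Schwarz and (10), $\int\psi\lesssim\int\kappa^{-m/8}\lesssim1$. ∎

**Proof of Lemma 3.** We may assume that $\omega$ has a bounded density and is supported on $\|\Delta\|\le2\epsilon$. Indeed, convolving it with the uniform law on a small ball preserves the zeros of $\hat\omega$. The quantity to be bounded converges as the ball shrinks, because $(X,X^TB)$ has an absolutely continuous law and translation is continuous in $L^1_{\rm loc}$.

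*Step 1: the initial state.* Partition $\mathbb B$ according to the column $u$ that attains the norm. Apply Lemma 10 to Lebesgue measure on each part. The remainders have total mass at most $\epsilon$ and contribute at most $\epsilon$.

Fix a piece, with data $u,B_0,R,\Pi$. Let $\beta$ be its normalised image under $B\mapsto(B-B_0)R$. Define $h_v(X,Y)=h_{vu}(X,X^TB_0+YR^{-1})$, so that $\sum_v|h_v|\le1$. It suffices to prove

$$\int\sum_v\Big|\iint h_v(X,X^TB+\Delta R)\,dX\,d\omega(\Delta)\Big|\,d\beta(B)\lesssim\epsilon^{1/3}. \tag{13}$$

For a bounded function $f$ on $\mathbb B$, let $p_{f,B}$ be the density of the image of $f\,dX$ under $X\mapsto X^TB$. The double integral in (13) equals $\iint p_{h_v(\cdot,Y),B}(Y-\Delta R)\,d\omega\,dY$.

Fix $Y$ and write $f_v=h_v(\cdot,Y)$. We show that

$$\int\sum_v\Big|\int p_{f_v,B}(Y-\Delta R)\,d\omega\Big|\,d\beta\lesssim\epsilon^{1/3}\,|\omega|\{\Delta:\|Y-\Delta R\|\le4\}. \tag{14}$$

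Integrating (14) over $Y$ gives (13).

*Step 2: the final state.* Apply Lemma 10 to each measure $|f_v|\,dX$. The remainders sum to a density $\bar f\le1$ of mass at most $\epsilon$. By Lemma 12(1), their contribution to (14) is at most

$$|\omega|\{\|Y-\Delta R\|\le1\}\int\bar f(X)\,d(X)\,dX.$$

The last integral is $\lesssim\epsilon^{1/2}$ by Cauchy–Schwarz.

Now let $f$ be the restriction of some $f_v$ to a piece, with data $X_1,R',\Pi'$. Let $\alpha$ be the image of $f\,dX$ under $X\mapsto X'=(X-X_1)R'$. Then

$$p_{f,B}(y)=|\det R'|^a\,q_B\big(R'^T(y-X_1^TB)\big),$$

where $q_B$ is the density of $X'^TB$ under $\alpha$. It is supported in the unit ball and has a version with Lipschitz constant at most

$$\ell(B)=\int\|W\|\,|\hat\alpha(BW^T)|\,dW.$$

Since $|\alpha|$ is spread, (12) shows that every positive measure $\mu$ on $\mathbb B$ satisfies

$$\int\ell\,d\mu\lesssim\|\alpha\|\int\kappa(W)^{m/10}\,\mathcal E_\mu(W)^{1/2}\,dW. \tag{15}$$

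In particular, $\ell$ is finite $\beta$-almost everywhere. We use the Lipschitz version of $q_B$ from now on.

*Step 3: cancellation.* Put $\Delta^\circ=\Delta-\Pi'\Delta\Pi$. Every matrix $W-\Pi'W\Pi$ has rank at most $n-1$. The image of $\omega$ under $\Delta\mapsto\Delta^\circ$ is therefore zero, and

$$\int p_{f,B}(Y-\Delta^\circ R)\,d\omega=0.$$

Also $\|R'^T\Pi'\Delta\Pi R\|\le2\epsilon^{1/3}\le1$.

Let $X_0$ be any point of the piece, so that $\|R'^T(X_0-X_1)^TB\|\le1$. With $\Omega=\{y:\|R'^T(Y-\Delta R-y)\|\le3\}$, we obtain

$$\big|p_{f,B}(Y-\Delta R)-p_{f,B}(Y-\Delta^\circ R)\big|\le2\epsilon^{1/3}|\det R'|^a\,\ell(B)\,\mathbf 1\{X_0^TB\in\Omega\}.$$

The indicator vanishes unless $\|Y-\Delta R\|\le4$, and $|\det R'|^a\lesssim1/\operatorname{vol}\Omega$. By (15) and Lemma 12(2), the $\beta$-integral of the right side is $\lesssim\epsilon^{1/3}\|\alpha\|\psi(X_0)$.

Average over $X_0$ with density $|f|/\|\alpha\|$. The piece contributes to (14) an amount

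$$\lesssim\epsilon^{1/3}\,|\omega|\{\|Y-\Delta R\|\le4\}\int|f|\,\psi.$$

Summing over all pieces and all $v$, and using $\sum_v|f_v|\le1$ and $\int\psi\lesssim1$, proves (14). ∎

## Appendix B: Proof of Lemma 7

We combine three known ideas with an uncertainty principle. They are the Fourier view of a random oracle (Zhandry 2019), rank as a measure of progress (Augustino et al. 2026; Childs 2026), and high moments as a way to handle quantum advice (Liu 2023).

Rescale the outcomes so that $\vartheta=1$, and let $X_B=\sum_{\|Bw\|\le1}M_w$. On $L^2(\mathbb R^{n\times D})$, let $Q_w$ be multiplication by $\mathbf 1\{\|Bw\|\le1\}$. The operator $\mathcal X=\sum_wQ_w\otimes M_w$ is multiplication by $X_B$, and it is a positive contraction.

Let $P$ be the Fourier variable dual to $B$. Call a singular value *large* if it exceeds $2\sqrt D$. Let $\mathcal L(P)$ be the span of the right singular vectors of $P$ with large singular values. Let $\Pi_s$ project onto the frequencies with $\dim\mathcal L(P)\le s$.

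*Step 1: each application raises the rank by at most one.* For $w\ne0$, let $u=w/\|w\|$. Write $B=bu^T+B'$ and $P=gu^T+P'$, with $B'u=P'u=0$. The operator $Q_w$ acts only on the variable $b$, so it preserves $P'$.

The matrix $P'$ has no more large singular values than $P$, and $P$ has at most one more than $P'$. Hence

$$\mathcal X\Pi_s=\Pi_{s+1}\mathcal X\Pi_s. \tag{16}$$

*Step 2: an uncertainty principle.* Split $\Pi_{2k}=N_w+F_w$, where $N_w$ selects $\operatorname{dist}(w,\mathcal L(P))\le r$ and $F_w$ selects the rest. We claim that $\|Q_wF_w\|_{\rm op}^2\le e^{-n}$. This is trivial for $w=0$.

Fix $P'$ with at most $2k$ large singular values. Let $\pi$ project onto the orthogonal complement of the corresponding left singular vectors. Its rank $h$ is at least $n/2$.

For $P$ selected by $F_w$, there is a unit vector $v\perp\mathcal L(P)$ with $\langle v,w\rangle>r$. Both $\|Pv\|$ and $\|\pi P'v\|$ are at most $2\sqrt D$. Since $Pv=g\langle u,v\rangle+P'v$, we get

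$$\|\pi g\|\le4\sqrt D\,\|w\|/r.$$

On the other hand, $Q_w$ imposes $\|\pi b\|\le1/\|w\|$.

In dimension $h$, consider the projections onto a position ball of radius $r_1$ and a frequency ball of radius $r_2$. The squared Hilbert–Schmidt norm of their product is $(2\pi)^{-h}$ times the product of the two volumes, which is at most $(er_1r_2/h)^h$. Here $r_1r_2=4n/161\le h/e^3$. The bound is therefore $e^{-2h}\le e^{-n}$, uniformly in $P'$, which proves the claim.

For $f$ in the range of $\Pi_{2k}$, it follows that

$$\langle f,\mathcal Xf\rangle\le2\sum_w\|(N_w\otimes M_w^{1/2})f\|^2+2e^{-n}\|f\|^2\le2(\beta+e^{-n})\|f\|^2.$$

The last step applies the hypothesis to $\mathcal L(P)$ at each frequency. Put $\beta'=2(\beta+e^{-n})$. Together with (16), this gives $\|\mathcal X^k\Pi_k\|_{\rm op}\le\beta'^{\,k}$.

*Step 3: moments.* Let $f_0$ be the square root of the density of $B$. Its frequency is distributed as $Z/2$, with $Z$ standard Gaussian.

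The function $(\sum_{i\le k}\sigma_i(Z)^2)^{1/2}$ is $1$-Lipschitz and has mean at most $2\sqrt{kD}$. If $Z/2$ has more than $k$ large singular values, this function exceeds $4\sqrt{kD}$. Gaussian concentration gives $\|(\mathbb 1-\Pi_k)f_0\|\le e^{-kD}\le\beta'^{\,k}$.

Summing over an orthonormal basis $\{\varphi\}$ of the memory,

$$\mathbb E_B\operatorname{tr}X_B^{2k}=\sum_\varphi\|\mathcal X^k(f_0\otimes\varphi)\|^2\le2^S(2\beta'^{\,k})^2.$$

Taking the $2k$-th root yields $\mathbb E\|X_B\|_{\rm op}\le2\cdot2^{S/(2k)}\beta'$. ∎
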